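\documentclass{amsart}
\usepackage{amssymb,amsmath,amsthm,enumerate,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{result}[theorem]{Result}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\D}{\mathbb D}
\newcommand{\E}{\mathbf E}
\renewcommand{\P}{\mathbf P}
\newcommand{\CZ}{\mathcal Z}
\newcommand{\CG}{\mathcal G}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\cov}{Cov}
\DeclareMathOperator{\Inf}{Inf}
\allowdisplaybreaks

\title[Limit laws for random matrices with a variance profile]{Limit laws for traces of i.i.d. random matrices with an arbitrary variance profile}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

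\begin{abstract}
Let $X$ have i.i.d. real entries with mean zero and variance one, and let $A$ be deterministic with non-negative entries. With no assumption on $A$ and no further moment, we determine all possible joint limit laws of the traces $\Tr (A\circ X)^k$, $k\ge1$. In terms of $\det(I-zA\circ X)$, they are the products of the exponential of a Gaussian power series and an infinite determinant of independent random power series. When $\det(I-zA\circ X)$ is bounded in $L^2$ on compact subsets of the unit disc, we obtain all limit laws of the eigenvalues outside the disc and, for unbounded entries, a necessary and sufficient condition for the absence of outliers. For symmetric entry distributions with all moments and infinite support, we also represent every limit of the standardised trace of a polynomial of bounded degree. We find the exact condition on the profile under which the central limit theorem holds for all such distributions. An example shows that this criterion fails for symmetric matrices.
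\end{abstract}

\maketitle

\section{Introduction}

If $Y$ is an $n\times n$ matrix with eigenvalues $\lambda_1,\dots,\lambda_n$ and $P$ is a polynomial, the associated linear eigenvalue statistic is
$$\Tr P(Y)=\sum_{i=1}^nP(\lambda_i).$$
This article is about the matrices
\begin{equation}\label{eq:model}
Y=A\circ X=(a_{ij}X_{ij}).
\end{equation}
Here the $n^2$ variables $X_{ij}$ are i.i.d. and real, with a fixed law of mean zero and variance one, and the $a_{ij}\ge0$ are deterministic. The matrix $S=(s_{ij})=(a_{ij}^2)$ is the \emph{variance profile}. Such matrices model ecosystems and neural networks, whose stability is decided by the outermost eigenvalues \cite{May,RA}. For their limiting spectral distributions see \cite{CHNR,HS}.

For a constant profile, Gaussian fluctuations of linear statistics were proved by Rider and Silverstein \cite{RS} for complex entries and by Nourdin and Peccati \cite{NP} for real ones. Adhikari, Jana and Saha \cite{AJS} used Chatterjee's second order Poincar\'e inequality \cite{Ch} to give a sufficient condition on a general profile. They applied it to band matrices, separable profiles and products, and observed that some structured profiles escape it. For further results on band matrices see \cite{Ja}, and for symmetric matrices with a profile see \cite{AZ,LX}.

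All the traces are encoded in
\begin{equation}\label{eq:q}
q_n(z)=\det(I-zY)=\exp\Big(-\sum_{k\ge1}\frac{z^k}{k}\Tr Y^k\Big).
\end{equation}
For $s_{ij}=1/n$, Bordenave, Chafa\"i and Garc\'ia-Zelada \cite{BCG} proved under two moments that $q_n$ converges to the exponential of a Gaussian analytic function. Since this limit has no zeros, there are no outliers. Hachem and Louvaris \cite{HL} extended this to profiles with uniformly small entries, bounded row sums and a lower bound on $\det(I-rS)$. See also \cite{AEK} for comparable variances, and \cite{Co,FHH} for sparse and self-normalised matrices.

These works give conditions under which one particular limit appears. We ask instead what can happen for an \emph{arbitrary} profile. Theorem \ref{thm:main} shows that the possible limits of \eqref{eq:q} are exactly the series
$$\det\big(I-K(z)\big)\,\exp\Big(-\sum_{\ell\ge1}\sqrt{g_\ell}\,N_\ell z^\ell-\frac12\sum_{\ell\ge1}g_\ell z^{2\ell}\Big).$$
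The $N_\ell$ are standard Gaussian, and $K(z)$ is a countably infinite matrix of independent power series whose coefficients beyond the linear one are Gaussian. This resembles the L\'evy--Khintchine formula: the exponential collects many small contributions, while the determinant comes from the indices that carry a positive share of the weight of the cycles. The determinant can vanish, and under an $L^2$ bound its zeros describe all outliers (Theorem \ref{thm:out}). Outliers can occur even when $\max s_{ij}\to0$.

We then return to the standardised statistic studied in \cite{AJS}, whose variance may tend to zero or infinity. For polynomials of bounded degree, and a class of entry laws containing the one used there, Theorem \ref{thm:clt} gives the order of the variance and the form of every limit. For Gaussian entries it says that the central limit theorem holds if and only if a certain random closed walk cannot be pinned at two different times.

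Two earlier lines of work are close to ours. Herry, Malicet and Poly \cite{HMP} showed, in an abstract setting, that limits of bounded degree polynomials in i.i.d. variables are again polynomials in such variables and in additional Gaussians. That does not say which polynomials arise from traces, or from which profiles. Zeros of Gaussian analytic functions were found as outliers by Tao \cite{Tao} and by Bordenave and Capitaine \cite{BC}. There they are created by a deterministic perturbation, whereas \eqref{eq:model} is centred.

Section \ref{sec:main} contains the main results and Section \ref{sec:app} their applications. The proofs are in Section \ref{sec:proof}. Section \ref{sec:appendix} shows that symmetric matrices behave differently.

\subsection{Notations}
\begin{enumerate}[(i)]
\item $[n]=\{1,\dots,n\}$, $\D$ is the open unit disc, and $\rho(Y)$ is the spectral radius. Dependence on $n$ is often suppressed.
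\item An \emph{edge} is an ordered pair $(i,j)$, possibly with $i=j$. A \emph{multigraph} $\Gamma$ gives each edge $e$ a multiplicity $\Gamma(e)\ge0$. Its vertex set is $V(\Gamma)$, and $|\Gamma|=\sum_e\Gamma(e)$. It is \emph{balanced} if in-degree equals out-degree at every vertex.
\item We write $s(\Gamma)=\prod_es_e^{\Gamma(e)}$, and define $a(\Gamma)$, $X^\Gamma$, $Y^\Gamma$ likewise. In these formulas a walk stands for the multigraph of its steps. The \emph{weight} of a family is the sum of $s(\cdot)$ over it.
\item Closed walks have a starting point, so those of length $k$ have weight $\Tr S^k$. A \emph{cycle} is a closed walk with distinct vertices, taken up to rotation. A \emph{cycle system} is a set of vertex-disjoint cycles. Every balanced multigraph is a sum of cycles, and by Euler's theorem every connected one comes from a closed walk.
\item $c_k=c_k(A)$ is the weight of the cycles of length $k$, and $c_k(v)$ is the weight of those through $v$.
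\item Formal power series carry the topology of coefficientwise convergence. By \eqref{eq:q}, convergence in law of $q_n$ is the same as joint convergence in law of $(\Tr Y^k)_{k\ge1}$.
\item Unless stated otherwise, the constants in $\lesssim$ and $\asymp$ depend only on the degree $k$ and the law of $X_{11}$.
\end{enumerate}

\section{Main results}\label{sec:main}

We first define the limits. A \emph{link} is a triple $e=(u,v,\ell)\in\N^3$, viewed as an arrow from $u$ to $v$ of length $|e|=\ell\ge1$. A \emph{circuit} $\gamma$ is a closed walk of links with distinct vertices, taken up to rotation; a single link $(u,u,\ell)$ is allowed. Its length $|\gamma|$ is the sum of the lengths of its links. Given numbers $R_e\ge0$ and $g_\ell\ge0$, put $R(\gamma)=\prod_{e\in\gamma}R_e$. We call $(R,g)$ \emph{admissible} if
$$\sum_{|\gamma|=k}R(\gamma)<\infty\quad\text{for every }k.$$

Take independent random variables $\xi_e$ and $N_\ell$, where $\xi_e$ has the law of $X_{11}$ if $|e|=1$ and all the others are standard Gaussian. Let
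$$K_{uv}(z)=\sum_{\ell\ge1}\sqrt{R_{uv\ell}}\;\xi_{uv\ell}\,z^\ell$$
and
\begin{equation}\label{eq:Delta}
\Delta_R(z)=\det(I-K(z)):=\sum_{\CG}(-1)^{\#\CG}\prod_{\gamma\in\CG}\prod_{e\in\gamma}\sqrt{R_e}\,\xi_ez^{|e|}.
\end{equation}
The sum is over finite sets $\CG$ of vertex-disjoint circuits. The coefficient of $z^k$ is an orthogonal series, and its squared norm is at most the coefficient of $r^k$ in $\exp(\sum_\gamma R(\gamma)r^{|\gamma|})$. So $\Delta_R$ is well defined, and is the coefficientwise $L^2$ limit of the leading principal minors of $I-K(z)$. Finally, set
\begin{equation}\label{eq:Q}
Q_{R,g}(z)=\Delta_R(z)\exp\Big(-\sum_{\ell\ge1}\sqrt{g_\ell}\,N_\ell z^\ell-\frac12\sum_{\ell\ge1}g_\ell z^{2\ell}\Big).
\end{equation}

\begin{theorem}\label{thm:main}
Let the $X_{ij}$ be i.i.d. and real, with mean zero and variance one.
\begin{enumerate}[(i)]
\item For any sequence of profiles, $(q_n)$ is tight if and only if $\sup_nc_k<\infty$ for every $k$, or equivalently $\sup_n\Tr S^k<\infty$ for every $k$.
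\item Every subsequential limit in law of $(q_n)$ is $Q_{R,g}$ for some admissible pair $(R,g)$.
\item For every admissible pair $(R,g)$ there is a sequence of profiles for which $q_n\to Q_{R,g}$ in law.
\end{enumerate}
\end{theorem}

The pair $(R,g)$ need not be unique, but one can be read off from the profile. Let $J=[m_n]$ with $0\le m_n\le n$. For $u,v\in J$, a \emph{path of type} $(u,v,\ell)$ is a walk of length $\ell$ from $u$ to $v$ whose interior vertices are distinct and lie outside $J$. Let $R^{(n)}_e$ be the weight of the paths of type $e$, taken to be zero if an endpoint of $e$ is not in $J$. Let $g^{(n)}_\ell$ be the weight of the cycles of length $\ell$ that avoid $J$.

\begin{proposition}\label{prop:id}
Let $X$ be as in Theorem \ref{thm:main}. Suppose that for every $k$,
\begin{equation}\label{eq:hubs}
\sup_nc_k<\infty,\qquad \max_{v>m_n}c_k(v)\to0,\qquad \lim_{m\to\infty}\limsup_{n\to\infty}\sum_{m<v\le m_n}c_k(v)=0.
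\end{equation}
Suppose also that $g^{(n)}_\ell\to g_\ell$ for every $\ell$, and that $R^{(n)}(\gamma)$ converges for every circuit $\gamma$. Then there is $R$ with $R(\gamma)=\lim_nR^{(n)}(\gamma)$ for all circuits,
\begin{equation}\label{eq:mass}
\lim_nc_k=g_k+\sum_{|\gamma|=k}R(\gamma),
\end{equation}
and $q_n\to Q_{R,g}$ in law.
\end{proposition}

To pass from traces to eigenvalues we assume
\begin{equation}\label{eq:L2}
\sup_n\sum_{k\ge1}c_kr^k<\infty\quad\text{for every }0<r<1.
\end{equation}
By \eqref{eq:second} below, this says exactly that $\sup_n\E|q_n(z)|^2<\infty$ for every $z\in\D$. Since $c_k\le\Tr S^k/k$, it holds if $\rho(S)\le1$ and $\inf_n\det(I-rS)>0$ for all $0<r<1$. It imposes no bound on the row sums or the off-diagonal entries of $S$. Other radii are covered by rescaling $A$.

\begin{theorem}\label{thm:out}
Let $X$ be as in Theorem \ref{thm:main} and assume \eqref{eq:L2}.
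\begin{enumerate}[(i)]
\item Every subsequence has a further subsequence along which $q_n\to Q_{R,g}$ in law, locally uniformly on $\D$, for a pair satisfying
\begin{equation}\label{eq:L2lim}
\sum_\gamma R(\gamma)r^{|\gamma|}+\sum_\ell g_\ell r^\ell<\infty\qquad(0<r<1).
\end{equation}
Along it, the point process $\{1/\lambda_i:|\lambda_i|>1\}$ converges in law, vaguely on $\D$, to the zeros of $\Delta_R$. Every pair satisfying \eqref{eq:L2lim} arises from some profiles satisfying \eqref{eq:L2}.
\item If $\max_v(S^k)_{vv}\to0$ for every $k$, then $\P(\rho(Y)>1+\varepsilon)\to0$ for every $\varepsilon>0$.
\item If the condition in (ii) fails and $X_{11}$ is unbounded, then $\limsup_n\P(\rho(Y)>t)>0$ for every $t$.
\end{enumerate}
\end{theorem}

We now drop all boundedness assumptions and standardise. Call the entry law \emph{regular} if it is symmetric and has variance one, all moments and infinite support. The laws considered in \cite{AJS} are regular. Fix $k$, and let $P(x)=\sum_{j=0}^kb_jx^j$ have real coefficients that may depend on $n$ in any way. Put
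$$W_n=\sum_{j=1}^kb_j^2\Tr S^j,\qquad \CZ_n=\frac{\Tr P(Y)-\E\Tr P(Y)}{\sqrt{\var\Tr P(Y)}},$$
$$\delta_n=\frac1{W_n}\max_{u,v}\sum_{j=2}^kb_j^2\sum_{p=1}^{j-1}(S^p)_{uv}(S^{j-p})_{vu},\qquad \delta_n'=\frac{b_1^2}{W_n}\max_us_{uu}.$$
If a closed walk $\omega$ is drawn with probability $b_{|\omega|}^2s(\omega)/W_n$, then $\delta_n$ is comparable to the largest probability that it occupies two prescribed vertices at two different times. The two vertices may coincide.

\begin{theorem}\label{thm:clt}
Let the $X_{ij}$ be i.i.d. with a regular law, let $k$ be fixed, and let the profiles and polynomials be arbitrary subject to $W_n>0$.
\begin{enumerate}[(i)]
\item $\var\Tr P(Y)\asymp W_n$.
\item Every subsequence has a further subsequence along which $\CZ_n$ converges in law to
\begin{equation}\label{eq:rep}
\sigma N+\lim_{m\to\infty}\sum_{\gamma\text{ on }[m]}|e_1|\,w(\gamma)\big(\xi_{e_1}\cdots\xi_{e_d}-\E\,\xi_{e_1}\cdots\xi_{e_d}\big).
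\end{equation}
The limit is in $L^2$, and $\gamma=(e_1,\dots,e_d)$ runs over closed walks of links of length at most $k$. The function $w$ is a pointwise limit of functions $\gamma\mapsto b'_{|\gamma|}x_{e_1}\cdots x_{e_d}$ with $b'_j\in\R$ and $x_e\ge0$. The standard Gaussian $N$, the copies $\xi_{uv1}$ of $X_{11}$, and the centred Gaussian vectors $(\xi_{uv\ell})_{2\le\ell\le k}$ are independent.
\item For Gaussian entries, $\CZ_n\to N(0,1)$ in law if and only if $\delta_n\to0$.
\item $\CZ_n\to N(0,1)$ in law for every regular entry law if and only if $\delta_n+\delta_n'\to0$.
\end{enumerate}
\end{theorem}

\begin{remark}
For Gaussian entries the convergence in (ii) and (iii) holds in total variation, by \cite[Theorem 3.1]{NPo}. In (ii) the coordinates of a Gaussian vector may be correlated, and, unlike in Theorem \ref{thm:main}, we claim no converse. The necessity in (iii) cannot hold for each entry law separately. Indeed, $\log|N|$ is infinitely divisible, so there is a regular law for which $X_{12}X_{21}$ is exactly Gaussian.
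\end{remark}

In the proofs we single out the heavy vertices and cut each closed walk at its visits to them. The separation into countably many atoms and a diffuse remainder is in the spirit of the theory of exchangeable arrays \cite{Ka}. The sums over the resulting pieces are shown to be Gaussian with the invariance principle and the fourth moment theorem, a combination applied to traces in \cite{NP}. The second moment and truncation arguments for $q_n$ come from \cite{BCG}. For Theorem \ref{thm:clt}, walks with repeated edges are not negligible, and integrating out such edges disconnects them. Lemma \ref{lem:walks} handles this by an edge-connectivity argument.

\section{Applications of Theorems \ref{thm:main}, \ref{thm:out} and \ref{thm:clt}}\label{sec:app}

The first application shows that uniformly small variances guarantee neither Gaussian traces nor the absence of outliers.

\begin{corollary}[One strongly connected index]
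Let $X$ be as in Theorem \ref{thm:main} and fix $t>0$. Let $s_{11}=0$, and for $i,j\ge2$ let $s_{ij}=1/n$ and $s_{1j}=s_{j1}=t/\sqrt n$. Then, in law and locally uniformly on $\D$,
$$q_n(z)\to\Big(1-t\sum_{\ell\ge2}\xi_\ell z^\ell\Big)\sqrt{1-z^2}\,\exp\Big(-\sum_{\ell\ge1}\frac{N_\ell}{\sqrt\ell}z^\ell\Big),$$
with independent standard Gaussians $\xi_\ell,N_\ell$. The outliers converge in law to the solutions of $t\sum_{\ell\ge2}\xi_\ell\lambda^{-\ell}=1$ in $|\lambda|>1$.
\end{corollary}

\begin{proof}
Take $J=\{1\}$. Then $c_k\le t^2+1/k$ and $c_k(v)=O(1/n)$ for $v\ne1$. Also $g^{(n)}_\ell\to1/\ell$, and $R^{(n)}_{11\ell}\to t^2$ for $\ell\ge2$. Apply Proposition \ref{prop:id} and Theorem \ref{thm:out}.
\end{proof}

The next corollary covers sparse and heavy tailed matrices.

\begin{corollary}[Arbitrary symmetric distributions]
Let $Y_n$ have independent real entries with symmetric distributions, which need not be identical or have any moments. If $\det(I-zY_n)$ converges in law, its limit is a mixture of the laws of \eqref{eq:Q} with uniform signs as the $\xi_{uv1}$.
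\end{corollary}

\begin{proof}
Given the absolute values of its entries, $Y_n$ has the form \eqref{eq:model} with uniform signs. By Theorem \ref{thm:main}, the laws of \eqref{eq:Q} form the closure $\mathcal Q$ of the set of all such conditional laws. The conditional laws are random elements of $\mathcal Q$, and they are tight because their means are. Any subsequential limit is a random element of $\mathcal Q$ whose mean is the limit law.
\end{proof}

We now revisit three families from \cite{AJS}.

\begin{corollary}[Separable variance profile]
Let $s_{ij}=x_iy_j$ with $x_i,y_j\ge0$, put $\theta_i=x_iy_i$, and assume $\sum_i\theta_i=1$. For Gaussian entries and a fixed polynomial of degree at least two, the following are equivalent:
\begin{enumerate}[(a)]
\item $\max_i\theta_i\to0$;
\item $\CZ_n\to N(0,1)$ in law;
\item $\P(\rho(Y)>1+\varepsilon)\to0$ for all $\varepsilon>0$.
\end{enumerate}
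\end{corollary}

\begin{proof}
Here $S^p=S$, so $\Tr S^p=1$ and \eqref{eq:L2} holds. Moreover $(S^p)_{vv}=\theta_v$ and $(S^p)_{uv}(S^{j-p})_{vu}=\theta_u\theta_v$. Apply Theorems \ref{thm:out} and \ref{thm:clt}.
\end{proof}

\begin{corollary}[Rectangular products]
Fix $m\ge2$, and let $X_1,\dots,X_m$ be independent matrices of i.i.d. standard Gaussians, of arbitrary sizes $n_1\times n_2,\dots,n_m\times n_1$. After standardisation, $\Tr(X_1\cdots X_m)$ is asymptotically normal if and only if the second smallest of $n_1,\dots,n_m$ tends to infinity. For fixed $j\ge2$, the same holds for $\Tr(X_1\cdots X_m)^j$ if and only if the smallest tends to infinity.
\end{corollary}

\begin{proof}
As in \cite{AJS}, put the factors in a block cyclic matrix $Y$, so that $\Tr Y^{jm}=m\Tr(X_1\cdots X_m)^j$. Let $u,v$ lie in blocks $a,b$. Then $(S^p)_{uv}(S^{jm-p})_{vu}/\Tr S^{jm}$ equals $1/(mn_an_b)$ if $p\equiv b-a\pmod m$, and vanishes otherwise. The case $a=b$ occurs for some $0<p<jm$ exactly when $j\ge2$.
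\end{proof}

\begin{corollary}[Homogeneous and band profiles]\label{cor:orbit}
In the setting of Theorem \ref{thm:clt}, $\CZ_n\to N(0,1)$ in law in each of the following cases:
\begin{enumerate}[(a)]
\item every orbit of the group of permutations of $[n]$ preserving $A$ has size at least $L_n\to\infty$;
\item $A$ is a zero-one band matrix, periodic or not, of any bandwidth.
\end{enumerate}
\end{corollary}

\begin{proof}
We have $\delta_n+\delta_n'\lesssim\max_u\sum_{j\ge1}b_j^2(S^j)_{uu}/W_n$. In (a), which includes periodic bands, $(S^j)_{uu}\le\Tr S^j/L_n$. If $a_{il}=\mathbf 1\{|i-l|\le b\}$ with $0\le b<n$, then $(b+1)^{j-1}\le(S^j)_{uu}\le(2b+1)^{j-1}$, so $(S^j)_{uu}\lesssim\Tr S^j/n$.
\end{proof}

\section{Proofs of the main results}\label{sec:proof}

\subsection{Preliminary lemmas}

Let $h_0=1$, $h_1(x)=x$, $h_2,\dots$ be the orthonormal polynomials of the entry law, and put $h_\alpha=\prod_eh_{\alpha(e)}(X_e)$ for a multigraph $\alpha$. We use $h_2,h_3,\dots$ only for regular laws; for other laws all our polynomials are multilinear. For $F=\sum_{|\alpha|\le k}f(\alpha)h_\alpha$, define
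$$\Inf(F)=\max_e\sum_{\alpha:\,\alpha(e)>0}f(\alpha)^2.$$
Let $M_F$ be the matrix indexed by non-zero multigraphs with $M_F(\beta,\beta')=f(\beta+\beta')$ if $\beta$ and $\beta'$ have no common edge, and $M_F(\beta,\beta')=0$ otherwise. Let $F^G$ be obtained from $F$ by replacing the variables $h_p(X_e)$, $p\ge1$, by independent standard Gaussians.

\begin{result}[{\cite[Section 3, in particular Theorem 3.18]{MOO}}]\label{res:moo}
If the entry law has all moments, then $\|F\|_p\le C_p\|F\|_2$ for every $p<\infty$, with $C_p$ depending only on $p$, $k$ and the law. If moreover $\var F\le1$, then for $\phi\in C^3(\R)$,
$$|\E\phi(F)-\E\phi(F^G)|\lesssim\|\phi'''\|_\infty\Inf(F)^{1/2}.$$
\end{result}

\begin{result}[\cite{NuP,PT}]\label{res:np}
For $1\le d\le k$, let $I_d(f_d)$ be multiple Wiener integrals of symmetric kernels depending on $n$. Suppose their variances converge and $\|f_d\otimes_pf_d\|\to0$ for $1\le p<d$. Then $(I_d(f_d))_{d\le k}$ converges in law to a vector of independent centred Gaussians.
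\end{result}

\begin{lemma}\label{lem:two}
Assume only mean zero and variance one, and let $F$ be multilinear of degree at most $k$. Then $\P(|F|\ge\|F\|_2/2)\gtrsim1$. For a sequence of such polynomials with bounded variance and $\Inf(F)\to0$, we have $\E e^{iF}-\E e^{iF^G}\to0$.
\end{lemma}

\begin{proof}
Replace each $X_e$ by the standardised version of $X_e\mathbf 1\{|X_e|\le L\}$, and call the result $F_L$. The correlation $\kappa_L$ between $X_e$ and its replacement tends to $1$ as $L\to\infty$. By orthogonality,
$$\|F-F_L\|_2^2\le2(1-\kappa_L^k)\var F.$$
Applying Result \ref{res:moo} to $F_L$ gives the second claim. It also bounds $\|F_L\|_4/\|F\|_2$ for each $L$, so the variables $F^2/\|F\|_2^2$ form a uniformly integrable family. The first claim follows, since $\E[F^2;|F|\ge\|F\|_2/2]\ge\frac34\|F\|_2^2$.
\end{proof}

Call a sequence of centred polynomials of bounded degree and bounded variance \emph{diffuse} if $\Inf(F)\to0$ and the operator norm $\|M_F\|$ tends to $0$. For Gaussian entries, $\diamond$ denotes the Wick product, so that $I(f_1)\diamond\dots\diamond I(f_p)=I(f_1\otimes\dots\otimes f_p)$. The Wick product of multilinear monomials $X^{\alpha_i}$ is $\prod_eH_{\Gamma(e)}(X_e)$, where $\Gamma=\sum_i\alpha_i$ and the $H_p$ are the monic Hermite polynomials.

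\begin{lemma}\label{lem:diffuse}
Let the entry law be regular. Let $F_1,\dots,F_\nu$ be diffuse, with covariances converging to those of a centred Gaussian vector $(G_1,\dots,G_\nu)$.
\begin{enumerate}[(a)]
\item $(F_1,\dots,F_\nu)\to(G_1,\dots,G_\nu)$ in law.
\item If the entries are Gaussian and the $F_i$ are multilinear and homogeneous, then the products $F_{i_1}\diamond\dots\diamond F_{i_p}$ converge jointly in law to $G_{i_1}\diamond\dots\diamond G_{i_p}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Linear combinations of diffuse sequences are diffuse, so it suffices to treat one sequence $F$. By Result \ref{res:moo} we may replace it by $F^G=\sum_dI_d(f_d)$. Here $f_d$ is a function of $d$ pairs (edge, multiplicity). It equals $f(\alpha)/d!$ when the pairs list the distinct edges of $\alpha$ with their multiplicities, and is zero if an edge is repeated.

For $1\le p<d$, view $f_d$ as a matrix whose rows are indexed by $p$ of its arguments. Up to a constant and zero rows and columns, this is a submatrix of $M_F$ with each row and column repeated a bounded number of times. Hence
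\begin{equation}\label{eq:contr}
\|f_d\otimes_pf'\|\lesssim\|M_F\|\,\|f'\|\qquad(1\le p<d)
\end{equation}
for every kernel $f'$. Now apply Result \ref{res:np} along subsequences on which the variances converge.

(b) Expand $F_{i_0}\cdot(F_{i_1}\diamond\dots\diamond F_{i_p})$ by the product formula for multiple integrals. Suppose that in some term the kernel of $F_{i_0}$ is contracted with that of some $F_{i_t}$, and that this contraction does not exhaust both kernels. By \eqref{eq:contr} and the Cauchy--Schwarz inequality, the term tends to $0$ in $L^2$. The remaining terms are
$$F_{i_0}\diamond\dots\diamond F_{i_p}+\sum_{t=1}^p\cov(F_{i_0},F_{i_t})\mathop{\diamond}_{t'\ne0,t}F_{i_{t'}}.$$
This is the recursion that defines the Wick products of the $G_i$. The claim follows from (a) by induction on $p$.
\end{proof}

\begin{lemma}\label{lem:block}
Let $M$ be a matrix indexed by multigraphs with at most $k$ edges. Suppose $|M|\le\sum_{u,v}M_{uv}$ entrywise, where $M_{uv}(\beta,\beta')\ge0$ vanishes unless $u\in V(\beta)$ and $v\in V(\beta')$. If all row and column sums of $(\|M_{uv}\|_{\mathrm{HS}})_{u,v}$ are at most $\eta$, then $\|M\|\le2k\eta$.
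\end{lemma}

\begin{proof}
For a vector $x$, let $x_u$ be its restriction to $\{\beta:u\in V(\beta)\}$. Then $\sum_u\|x_u\|^2\le2k\|x\|^2$ and
$$|\langle x,My\rangle|\le\sum_{u,v}\|x_u\|\,\|M_{uv}\|_{\mathrm{HS}}\,\|y_v\|.$$
The Schur test finishes the proof.
\end{proof}

\begin{lemma}\label{lem:select}
Let $\mu_n(1)\ge\dots\ge\mu_n(n)\ge0$ have sum at most $C$. Every subsequence has a further subsequence along which, for some $m_n\to\infty$,
$$\max_{v>m_n}\mu_n(v)\to0,\qquad\lim_{m\to\infty}\limsup_n\sum_{m<v\le m_n}\mu_n(v)=0.$$
\end{lemma}

\begin{proof}
We have $\mu_n(v)\le C/v$. Pass to a subsequence with $\mu_n(v)\to\mu(v)$ for each $v$, so that $\sum_v\mu(v)\le C$. Let $m_n\to\infty$ so slowly that $\sum_{v\le m_n}|\mu_n(v)-\mu(v)|\to0$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:id}}

The Leibniz formula gives
\begin{equation}\label{eq:leibniz}
q_n(z)=\sum_{\mathcal C}(-1)^{\#\mathcal C}z^{|\mathcal C|}Y^{\mathcal C},
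\end{equation}
where the sum is over cycle systems and the monomials $X^{\mathcal C}$ are orthonormal. Fix $k$ and consider the coefficients of degree at most $k$. In this subsection constants may also depend on $\sup_nc_j$ for $j\le k$.

\smallskip
\emph{Step 1: weight estimates.} Put $\bar c(v)=\sum_{j\le k}c_j(v)$. Decompose each balanced multigraph $\Gamma$ with $|\Gamma|\le k$ into cycles. A vertex of out-degree at least two lies on at least two of them. Summing over such multigraphs, we get
\begin{equation}\label{eq:est}
\sum_\Gamma s(\Gamma)\lesssim1,\qquad\sum_{\Gamma:\,v\in V(\Gamma)}s(\Gamma)\lesssim\bar c(v),\qquad\sum_{\Gamma\text{ improper}}s(\Gamma)\lesssim\sum_{v\notin J}\bar c(v)^2\to0.
\end{equation}
Here \emph{improper} means that some vertex outside $J$ has out-degree at least two.

Fix $m$. A \emph{configuration} consists of a set $\CG$ of vertex-disjoint circuits on $J\cap[m]$, a path of type $e$ for each link $e$ of $\CG$, and an ordered list of $\nu\ge0$ cycles avoiding $J$. Its edges add up to a balanced multigraph $\Gamma$, and each $\Gamma$ with $|\Gamma|\le k$ comes from a bounded number of configurations. The configurations with proper $\Gamma$ correspond, $\nu!$ to one, to the cycle systems that avoid $J\setminus[m]$.

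Apply this with a single circuit and $\nu=0$. By \eqref{eq:est}, each $R^{(n)}(\gamma)$ is bounded. Moreover, the cycles of length $k$ that meet $J$, and meet it only in $[m]$, have weight
$$\sum_{\gamma\text{ on }[m],\ |\gamma|=k}R^{(n)}(\gamma)+o(1).$$
With \eqref{eq:hubs}, this gives \eqref{eq:mass} and admissibility once $R$ has been constructed.

\smallskip
\emph{Step 2: construction of $R$.} The individual numbers $R^{(n)}_e$ may tend to $0$ or $\infty$. However, every closed walk of links is a sum of circuits, so the product of the $R^{(n)}_e$ along it has a finite limit. Call a link \emph{active} if it lies on a circuit with a positive limit.

Every closed walk $e_1\cdots e_d$ of active links has a positive limit. Indeed, let $\bar e_i$ be the rest of such a circuit through $e_i$. Then $\bar e_d\cdots\bar e_1$ is also closed, and
$$R^{(n)}(e_1\cdots e_d)\,R^{(n)}(\bar e_d\cdots\bar e_1)=\prod_iR^{(n)}(e_i\bar e_i)$$
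has a positive limit.

Each component of the graph of active links is strongly connected. In each one choose a vertex $o$, and active walks $p_v$ from $o$ to $v$ and $p_v'$ from $v$ to $o$. For an active link $e$ from $u$ to $v$, set
$$R_e=\lim_n\frac{R^{(n)}(p_u\,e\,p_v')}{R^{(n)}(p_v\,p_v')}=\lim_nR_e^{(n)}\frac{R^{(n)}(p_u)}{R^{(n)}(p_v)}.$$
For all other links set $R_e=0$. The correcting factors cancel along a circuit of active links, and every other circuit has limit $0$. Thus $R(\gamma)=\lim_nR^{(n)}(\gamma)$ for all circuits.

\smallskip
\emph{Step 3: reduction to Wick products.} Let $q_n^{[m]}$ be the part of \eqref{eq:leibniz} coming from cycle systems that avoid $J\setminus[m]$. By \eqref{eq:est}, the coefficients of $q_n-q_n^{[m]}$ have squared $L^2$ norm
\begin{equation}\label{eq:tail}
\lesssim\sum_{m<v\le m_n}\bar c(v).
\end{equation}

Call an edge \emph{outer} if it has an endpoint outside $J$. Write a coefficient of $q_n^{[m]}$ as a polynomial in the finitely many variables $X_{uv}$ with $u,v\in J\cap[m]$. Its coefficients are multilinear in the outer entries. By \eqref{eq:est} they are bounded in $L^2$ and satisfy $\Inf\lesssim\max_{v\notin J}\bar c(v)\to0$. Condition on those $X_{uv}$, and apply Lemma \ref{lem:two} and dominated convergence to the joint characteristic function. This shows that we may take the outer entries to be Gaussian.

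Now $q_n^{[m]}$ is the sum of $(-1)^{\#\CG+\nu}z^{|\Gamma|}Y^\Gamma/\nu!$ over proper configurations. Add the improper ones, with $Y^\Gamma$ replaced by $a(\Gamma)\prod_eH_{\Gamma(e)}(X_e)$. Only outer edges can be repeated. By orthogonality and \eqref{eq:est}, the added terms tend to $0$ in $L^2$.

Let $Z_e$ be the sum of $Y^\omega$ over the paths $\omega$ of type $e$, and put $\xi_e^{(n)}=Z_e/(R_e^{(n)})^{1/2}$, with $0/0=0$. Let $D_\ell$ be the sum of $Y^C$ over the cycles $C$ of length $\ell$ avoiding $J$. The sum over all configurations is
\begin{equation}\label{eq:wick}
\sum_{\CG}(-1)^{\#\CG}\prod_{\gamma\in\CG}\Big(R^{(n)}(\gamma)^{1/2}z^{|\gamma|}\Big)\Big(\mathop{\diamond}_{e\text{ in }\CG}\xi_e^{(n)}\Big)\diamond\sum_{\nu\ge0}\frac1{\nu!}\Big(-\sum_\ell D_\ell z^\ell\Big)^{\diamond\nu}.
\end{equation}
In this formula the entries attached to links of length one act as ordinary factors; they are independent of everything else. Terms containing an inactive link tend to $0$ in $L^2$.

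\smallskip
\emph{Step 4: passage to the limit.} We claim that each $D_\ell$ is diffuse, and so is $\xi^{(n)}_e$ for each active $e$ with $|e|\ge2$. Every edge involved is outer. If the edges of one of the paths or cycles are split into two non-empty sets, the two sets share a vertex outside $J$. So Lemma \ref{lem:block} applies with only the blocks $M_{vv}$, $v\notin J$.

For $D_\ell$ this gives $\Inf+\|M\|^2\lesssim\max_{v\notin J}c_\ell(v)\to0$. For $\xi_e^{(n)}$, the same quantity is bounded by a constant times the largest fraction of $R^{(n)}_e$ carried by the paths through one vertex $v\notin J$. Complete $e$ to a circuit $\gamma$ with $R(\gamma)>0$. By \eqref{eq:est}, applied with $k=|\gamma|$, this fraction is $O(\bar c(v)/R^{(n)}(\gamma))$, which tends to $0$ uniformly in $v\notin J$. This proves the claim.

These polynomials involve disjoint sets of monomials, so they are uncorrelated, and $\var D_\ell\to g_\ell$. For a centred Gaussian $G$ we have $\sum_\nu G^{\diamond\nu}/\nu!=\exp(G-\E G^2/2)$. Hence, by Lemma \ref{lem:diffuse}(b), \eqref{eq:wick} converges in law to \eqref{eq:Q} with $\Delta_R$ replaced by its leading $m\times m$ minor. Letting $m\to\infty$ and using \eqref{eq:tail} and \eqref{eq:hubs} completes the proof.\qed

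\subsection{Proofs of Theorems \ref{thm:main} and \ref{thm:out}}

By \eqref{eq:leibniz}, with $r=|z|^2$ we have, coefficient by coefficient in $r$,
\begin{equation}\label{eq:second}
1+\sum_kc_kr^k\le\E|q_n(z)|^2=\sum_{\mathcal C}s(\mathcal C)r^{|\mathcal C|}\le\exp\Big(\sum_kc_kr^k\Big).
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:main}]
(i) By Lemma \ref{lem:two}, a coefficient of $q_n$ is tight if and only if it is bounded in $L^2$. Now use \eqref{eq:second}. The two conditions on the profile are equivalent because $c_k\le\Tr S^k$ and closed walks decompose into cycles.

(ii) Along a convergent subsequence each $c_k$ is bounded. Choose $\varepsilon_k>0$ with $\varepsilon_kk\sup_nc_k\le2^{-k}$, and let $\mu_n(v)=\sum_k\varepsilon_kc_k(v)$. Then $\sum_v\mu_n(v)\le1$. Relabel the vertices so that $\mu_n$ is non-increasing; this does not change the law of $q_n$. Lemma \ref{lem:select} gives \eqref{eq:hubs} along a subsequence. The numbers $g_\ell^{(n)}$ are bounded, and so are the $R^{(n)}(\gamma)$ by Step 1 above. They converge along a further subsequence, and Proposition \ref{prop:id} applies.

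(iii) Fix $m$ and $L$. Start with the vertices $[m]$ and the variances $s_{uv}=R_{uv1}$. For each link $e$ on $[m]$ with $2\le|e|\le m$, add $L$ paths of type $e$ on new interior vertices, each of weight $R_e/L$. For each $\ell\le m$, add $L$ new disjoint cycles of length $\ell$, each of weight $g_\ell/L$. This profile satisfies
\begin{equation}\label{eq:dom}
c_k\le g_k+\sum_{|\gamma|=k}R(\gamma),
\end{equation}
and $c_k(v)=O(1/L)$ at each new vertex. As $L\to\infty$, Proposition \ref{prop:id} with $J=[m]$ gives convergence to the series \eqref{eq:Q} built from the truncated pair. As $m\to\infty$, that series converges in probability to $Q_{R,g}$. Take a diagonal sequence, and pad with zero rows and columns to obtain every dimension.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:out}]
(i) By \eqref{eq:L2} and \eqref{eq:second}, $\E|q_n|^2$ is bounded on compact subsets of $\D$. Cauchy's formula and Montel's theorem then show that $(q_n)$ is tight for locally uniform convergence. The proof of Theorem \ref{thm:main}(ii) identifies the limit points, and \eqref{eq:mass} gives \eqref{eq:L2lim} by Fatou's lemma.

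By \eqref{eq:L2lim}, both factors in \eqref{eq:Q} are almost surely holomorphic on $\D$. The exponential has no zeros and $\Delta_R(0)=1$. Hurwitz's theorem therefore gives the convergence of the zeros. The last assertion follows from \eqref{eq:dom}.

(ii) Since $c_k(v)\le(S^k)_{vv}$, we can use Proposition \ref{prop:id} with $J=\emptyset$ along subsequences. So no limit point has a zero in $\D$.

(iii) By the second bound in \eqref{eq:est}, there are $k$ and $\eta>0$ with $\max_vc_k(v)\ge\eta$ along a subsequence. Relabel and pass to a further subsequence as in the proof of Theorem \ref{thm:main}(ii). By \eqref{eq:hubs} the maximising vertex eventually lies in $J$, so $c_k-g_k^{(n)}\ge\eta$. By \eqref{eq:mass}, some circuit has $R(\gamma)>0$.

Let $e$ be one of its links. By \eqref{eq:Delta}, $\Delta_R=\varphi+\xi_e\psi$, where the holomorphic functions $\varphi,\psi$ are independent of $\xi_e$, $\psi(0)=0$, and $\psi\not\equiv0$ with positive probability. On that event, Hurwitz's theorem shows that $\psi+\varphi/x$ has a zero in any given neighbourhood of $0$ once $|x|$ is large. Since $\xi_e$ is unbounded, $\Delta_R$ has such a zero with positive probability. The claim now follows from (i).
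\end{proof}

\subsection{Proof of Theorem \ref{thm:clt}}

From now on the entry law is regular. We consider two kinds of families $\Omega_j$ of closed walks of length $j$:
\begin{enumerate}[(A)]
\item all closed walks on a given vertex set, for $1\le j\le k$;
\item those that start at a distinguished vertex $*$ and return to it only at the end, for $2\le j\le k$.
\end{enumerate}
In case (A), ignore every mention of $*$. Put $T_j=\sum_{\omega\in\Omega_j}Y^\omega$. Let $\pi_j$ be the weight of $\Omega_j$, and let $\pi_j(v)$ be the weight of its walks through $v$.

\begin{lemma}\label{lem:walks}
In both cases the following hold, for every profile.
\begin{enumerate}[(a)]
\item $\var(\sum_jt_jT_j)\asymp\sum_jt_j^2\pi_j$ for all real $t_j$.
\item For a vertex set $U$, the part of $T_j$ coming from walks that meet $U$ has variance $\lesssim\sum_{v\in U}\pi_j(v)$.
\item $\Inf(T_j)+\|M_{T_j}\|^2\lesssim\max_{v\ne*}\pi_j(v)$.
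\end{enumerate}
\end{lemma}

\begin{proof}
Call $(\omega,\omega')\in\Omega_j^2$ an \emph{even pair} if the two walks share a vertex and all multiplicities in $\omega+\omega'$ are even. Then $\Gamma=(\omega+\omega')/2$ is connected and balanced, has $j$ edges, and has out-degree one at $*$. So $\Gamma$ comes from a walk in $\Omega_j$. Also
\begin{equation}\label{eq:half}
a(\omega)a(\omega')=s(\Gamma),\qquad V(\Gamma)=V(\omega)\cup V(\omega'),
\end{equation}
and each $\Gamma$ comes from a bounded number of even pairs.

By independence and symmetry, $\cov(X^\omega,X^{\omega'})$ vanishes unless the pair is even, and it is always bounded. So \eqref{eq:half} gives (b) and $\var T_j\lesssim\pi_j$. This proves the upper bound in (a).

For the lower bound, let $F=\sum_jt_jT_j$. If $|\Gamma|=k$, the coefficient of $h_\Gamma$ in $F$ comes from $t_kT_k$ alone. Its absolute value is $\gtrsim|t_k|a(\Gamma)$ times the number of walks in $\Omega_k$ with multigraph $\Gamma$. Hence $t_k^2\pi_k\lesssim\var F$. The upper bound now gives $\var(F-t_kT_k)\lesssim\var F$, and downward induction on the degree proves (a).

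For (c), write $\omega\succeq\alpha$ if all multiplicities of $\omega-\alpha$ are non-negative and even. Since the entry law is symmetric, $x^p$ is a linear combination of $h_p,h_{p-2},\dots$. So the coefficients of $T_j$ satisfy
$$|f(\alpha)|\lesssim\sum_{\omega\succeq\alpha}a(\omega).$$
Two walks that both dominate the same $\alpha\ne0$ in this sense form an even pair, and each pair dominates a bounded number of $\alpha$. Every edge in use has an endpoint other than $*$. Therefore \eqref{eq:half} gives the bound on $\Inf(T_j)$.

It remains to bound $\|M_{T_j}\|$. For $u,v\in V(\omega)$, write $u\approx_\omega v$ if $u=v$, or if $u$ and $v$ are joined, ignoring directions, by edges of multiplicity at least two in $\omega$. Let $\beta,\beta'$ be non-zero with no common edge, and let $\omega\succeq\beta+\beta'$. Among the steps $1,\dots,j$ of $\omega$, take two that are as close as possible, one using an edge of $\beta$ and the other an edge of $\beta'$. The steps between them use edges of neither, and such edges have even multiplicity. So there are $u\in V(\beta)$ and $v\in V(\beta')$, both different from $*$, with $u\approx_\omega v$. Thus $|M_{T_j}|\lesssim\sum_{u,v\ne*}M_{uv}$, where
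$$M_{uv}(\beta,\beta')=\mathbf 1\{u\in V(\beta),\,v\in V(\beta')\}\sum_{\omega\succeq\beta+\beta',\ u\approx_\omega v}a(\omega).$$
It follows that $\|M_{uv}\|_{\mathrm{HS}}^2\lesssim\sum a(\omega)a(\omega')$, where the sum is over even pairs with $u\approx_\omega v$ and $u\approx_{\omega'}v$. For $u=v$ this is $\lesssim\pi_j(u)$.

Now let $u\ne v$, and let $\Gamma=(\omega+\omega')/2$ for such a pair. We claim that $\Gamma$ is the sum of two connected balanced multigraphs, each containing both $u$ and $v$. Take any vertex set containing $u$ but not $v$. An edge of multiplicity at least two in $\omega$ crosses its boundary. As $\omega$ is balanced, at least two edges of $\omega$, counted with multiplicity, leave the set. The same holds for $\omega'$, and hence for $\Gamma$. By Menger's theorem, $\Gamma$ contains two directed paths from $u$ to $v$ that use disjoint copies of its edges.

After they are removed, out-degree exceeds in-degree by two at $v$, falls short by two at $u$, and equals it elsewhere. So the rest consists of two directed paths from $v$ to $u$ and a balanced multigraph. Pair the four paths into two closed walks. Since $\Gamma$ is connected, each component of the balanced remainder touches one of these walks, and we add it to that walk. This proves the claim. In case (B), exactly one of the two parts contains $*$.

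Let $\pi_p'(u,v)$ and $\pi_p''(u,v)$ be the weights of the connected balanced multigraphs with $p$ edges containing $u$ and $v$. In case (B) we require out-degree one at $*$ for $\pi'$, and out-degree zero at $*$ for $\pi''$. By the claim,
$$\|M_{uv}\|_{\mathrm{HS}}\lesssim\sum_{p=1}^{j-1}\big(\pi_p'(u,v)\,\pi''_{j-p}(u,v)\big)^{1/2}.$$
Each of these multigraphs has at most $k$ vertices, so $\sum_v\pi_p'(u,v)\le k\pi_p'(u,u)$, and similarly for $\pi''$. The Cauchy--Schwarz inequality gives
$$\sum_{v\ne u}\|M_{uv}\|_{\mathrm{HS}}\lesssim\sum_{p=1}^{j-1}\big(\pi_p'(u,u)\,\pi_{j-p}''(u,u)\big)^{1/2}\lesssim\pi_j(u)^{1/2}.$$
The last step holds because two such multigraphs through $u$ add up to the multigraph of a walk in $\Omega_j$ through $u$. The column sums are bounded in the same way, and Lemma \ref{lem:block} proves (c).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:clt}]
Part (i) is Lemma \ref{lem:walks}(a) in case (A). Write $\sigma_n^2=\var\Tr P(Y)$.

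\smallskip
(ii) Let $\mu_n(v)$ be the probability that the random closed walk described before the theorem visits $v$. Then $\sum_v\mu_n(v)\le k$. Relabel so that $\mu_n$ is non-increasing, apply Lemma \ref{lem:select}, and put $J=[m_n]$. Let $Y'$ be $Y$ with the rows and columns in $J$ removed.

For a link $e=(u,v,\ell)$ on $J$, let $T_e$ be the sum of $Y^\omega$ over \emph{all} walks of length $\ell$ from $u$ to $v$ with interior outside $J$. Let $\pi_e$ be their weight, and now put $\xi_e^{(n)}=T_e/\sqrt{\pi_e}$, with $0/0=0$. For $\ell\ge2$ this is case (B), after merging the outgoing edges of $u$ and the incoming edges of $v$ into one vertex $*$. Each $T_e$ is centred, because the first edge of each of its walks is used only once. By Lemma \ref{lem:walks}(a) and Result \ref{res:moo}, the $\xi_e^{(n)}$ are bounded in every $L^p$.

Cut each closed walk meeting $J$ at its visits to $J$, and number the pieces starting from the one that contains its first step. There are $|e_1|$ possible positions for that step. Hence, up to an additive constant,
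\begin{equation}\label{eq:cut}
\frac{\Tr P(Y)}{\sigma_n}=\frac{\Tr P(Y')}{\sigma_n}+\sum_{\gamma=(e_1,\dots,e_d)\text{ on }J}|e_1|\,w_n(\gamma)\,\xi^{(n)}_{e_1}\cdots\xi^{(n)}_{e_d},
\end{equation}
where
$$w_n(\gamma)=\frac{b_{|\gamma|}}{\sigma_n}\prod_i\sqrt{\pi_{e_i}}.$$
By (i) the $w_n(\gamma)$ are bounded, so we may assume $w_n\to w$ pointwise. Call a link \emph{active} if it occurs in some $\gamma$ with $w(\gamma)\ne0$.

By Lemma \ref{lem:walks}(c), the centred version of the first term in \eqref{eq:cut} is diffuse, because $\max_{v\notin J}\mu_n(v)\to0$. Next let $e$ occur in $\gamma$, with $w(\gamma)\ne0$ and $|e|\ge2$. The fraction of $\pi_e$ carried by walks through a vertex $v\notin J$ is $\lesssim\mu_n(v)/w_n(\gamma)^2$, as one sees by completing these walks along $\gamma$. So $\xi_e^{(n)}$ is diffuse too.

For $\ell\ge2$, the variable $T_{uv\ell}$ is linear in $(X_{ui})_{i\notin J}$ and linear in $(X_{iv})_{i\notin J}$. Therefore it is uncorrelated with $\Tr P(Y')$, and with $T_{u'v'\ell'}$ when $(u',v')\ne(u,v)$. The entries $X_{uv}$ with $u,v\in J$ are independent of all these variables. Pass to a subsequence on which all covariances converge. By Lemma \ref{lem:diffuse}(a), the centred first term and the active $\xi^{(n)}_e$ converge jointly in law to variables $\sigma N$ and $\xi_e$ as described in the theorem. Their moments converge too.

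For fixed $m$, only finitely many $\gamma$ lie on $[m]$, and those with $w(\gamma)=0$ contribute $o(1)$ in $L^2$. By Lemma \ref{lem:walks}(b), the terms of \eqref{eq:cut} that are not on $[m]$ have total variance $\lesssim\sum_{m<v\le m_n}\mu_n(v)$. This tends to $0$ as $n\to\infty$ and then $m\to\infty$. It follows that the partial sums in \eqref{eq:rep} are Cauchy in $L^2$, and that $\CZ_n$ converges in law to \eqref{eq:rep}. The limit has variance one, since $\CZ_n$ is bounded in $L^4$.

\smallskip
(iii) If $\gamma$ has at least two links and $e_1=(u,v,p)$, then
$$\prod_i\pi_{e_i}\le(S^p)_{uv}(S^{|\gamma|-p})_{vu},$$
so $w_n(\gamma)^2\lesssim\delta_n$. Hence, if $\delta_n\to0$, every limit point has the form
\begin{equation}\label{eq:linear}
G+\sum_uw_uX_{uu},\qquad w_u=\lim_nb_1a_{uu}/\sigma_n,
\end{equation}
where $G$ is a centred Gaussian independent of the $X_{uu}$. For Gaussian entries this is $N(0,1)$.

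Conversely, suppose that $\delta_n$ stays bounded away from zero along a subsequence, and carry out (ii) along it. After a further extraction, there are $j$, $0<p<j$ and $\eta>0$ such that
$$b_j^2(S^p)_{uv}(S^{j-p})_{vu}\ge\eta W_n$$
for some $u,v$. Then $\mu_n(u),\mu_n(v)\ge\eta$, so $u,v\le k/\eta$. For large $n$, the closed walks counted here are in $J$ at times $0$ and $p$, so they are cut into at least two pieces. For large fixed $m$, those among them that avoid $J\setminus[m]$ eventually have probability at least $\eta/2$. So $w(\gamma)\ne0$ for some $\gamma$ with at least two links.

Let $d\ge2$ be the largest number of links in a walk with $w(\gamma)\ne0$. For Gaussian entries, \eqref{eq:rep} lies in the sum of the Wiener chaoses of order at most $d$. Its component of order $d$ is
$$\sum_{\gamma=(e_1,\dots,e_d)}|e_1|\,w(\gamma)\,\xi_{e_1}\diamond\dots\diamond\xi_{e_d}.$$
Group the terms by the multigraph obtained from $\gamma$ by forgetting lengths. The groups are finite and mutually orthogonal. By Lemma \ref{lem:walks}(a) in case (B), the active $\xi_e$ with given endpoints form a non-degenerate Gaussian vector. So distinct Wick monomials within a group are linearly independent. Walks giving the same monomial have the same value of $w$, so they do not cancel. Thus the component of order $d$ is non-zero.

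By \cite[Theorem 6.12]{Jan}, a variable $F$ in a finite sum of chaoses whose top non-zero order is $d$ satisfies $\P(|F|>t)\ge\exp(-Ct^{2/d})$ for some $C$ and all large $t$. So the limit is not Gaussian.

\smallskip
(iv) If $\delta_n+\delta_n'\to0$, then all $w_u$ in \eqref{eq:linear} vanish, and the central limit theorem holds for every regular law. Conversely, suppose that it holds for every regular law. Then $\delta_n\to0$ by (iii). If $\delta_n'\not\to0$, then along a subsequence the maximising vertex has $\mu_n$ bounded below, and hence a bounded label. So some limit \eqref{eq:linear} has $w_u\ne0$. By Cram\'er's decomposition theorem, this limit is not Gaussian when the entry law is not.
\end{proof}

\section{Appendix}\label{sec:appendix}

We show that Corollary \ref{cor:orbit}(a), and hence the criterion of Theorem \ref{thm:clt}, fails for symmetric matrices. Let $X$ be symmetric, with independent standard Gaussian entries on and above the diagonal. Take three classes of indices: $L$ indices $u$, $D$ indices $j$, and one partner $j'$ for each $j$. Let $A$ be symmetric with
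$$a_{uu}=\varepsilon,\qquad a_{uj}=D^{-1/2},\qquad a_{jj'}=1,$$
and all other entries zero. Every orbit of its automorphism group has at least $\min(L,D)$ elements. Take $P(x)=x^5-5x^3+5x$.

Let $H$ be $A\circ X$ with its diagonal removed. Its graph is bipartite, so $\Tr P(H)=0$. Therefore, as $\varepsilon\to0$,
$$\frac{\Tr P(A\circ X)}{5\varepsilon}\to\sum_uX_{uu}\,(H^4-3H^2+I)_{uu}.$$
With $y_u=(X_{uj}/\sqrt D)_j$, a direct expansion gives
$$(H^4-3H^2+I)_{uu}=(\|y_u\|^2-1)^2+\sum_{v\ne u}\langle y_u,y_v\rangle^2+\frac1D\sum_jX_{uj}^2(X_{jj'}^2-1).$$
For fixed $L$, the first two terms are $O(1/D)$ in probability. The last terms, multiplied by $\sqrt D$, converge jointly in law as $D\to\infty$ to $\sqrt2N_0+2N_u$, with independent standard Gaussians $N_0,N_u$. Finally, as $L\to\infty$,
$$\frac1{\sqrt L}\sum_uX_{uu}(\sqrt2N_0+2N_u)\to\sqrt2\,N_0N'+2N''$$
in law, with two further independent standard Gaussians $N',N''$.

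For Gaussian polynomials of bounded degree, convergence in law implies convergence of moments, by Result \ref{res:moo} and the Paley--Zygmund inequality. So along a diagonal sequence the standardised statistic converges to $(\sqrt2N_0N'+2N'')/\sqrt6$, which is not Gaussian. The cause is the collective variable $N_0$, which comes from $\sum_j(X_{jj'}^2-1)$ and belongs to no single index. A classification for symmetric matrices would have to include such variables, and we leave it open.

\begin{thebibliography}{99}

\bibitem{AJS} K. Adhikari, I. Jana and K. Saha, \emph{Linear eigenvalue statistics of random matrices with a variance profile}, arXiv preprint, January 2019.

\bibitem{AEK} J. Alt, L. Erd\H os and T. Kr\"uger, \emph{Spectral radius of random matrices with independent entries}, Probab. Math. Phys. \textbf{2} (2021).

\bibitem{AZ} G. Anderson and O. Zeitouni, \emph{A CLT for a band matrix model}, Probab. Theory Related Fields \textbf{134} (2006).

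\bibitem{BC} C. Bordenave and M. Capitaine, \emph{Outlier eigenvalues for deformed i.i.d. random matrices}, Comm. Pure Appl. Math. \textbf{69} (2016).

\bibitem{BCG} C. Bordenave, D. Chafa\"i and D. Garc\'ia-Zelada, \emph{Convergence of the spectral radius of a random matrix through its characteristic polynomial}, Probab. Theory Related Fields \textbf{182} (2022).

\bibitem{Ch} S. Chatterjee, \emph{Fluctuations of eigenvalues and second order Poincar\'e inequalities}, Probab. Theory Related Fields \textbf{143} (2009).

\bibitem{CHNR} N. Cook, W. Hachem, J. Najim and D. Renfrew, \emph{Non-Hermitian random matrices with a variance profile (I): deterministic equivalents and limiting ESDs}, Electron. J. Probab. \textbf{23} (2018).

\bibitem{Co} S. Coste, \emph{Sparse matrices: convergence of the characteristic polynomial seen from infinity}, Electron. J. Probab. \textbf{28} (2023).

\bibitem{FHH} Q. Fran\c cois, J. Heiny and X. Hu, \emph{Characteristic polynomial of self-normalized random matrices}, arXiv:2608.28169.

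\bibitem{HL} W. Hachem and M. Louvaris, \emph{On the spectral radius and the characteristic polynomial of a random matrix with independent elements and a variance profile}, arXiv preprint, 2025.

\bibitem{HS} Y. Han and Z. Song, \emph{A new second-moment method for spectral measures of inhomogeneous non-Hermitian random matrices}, arXiv:2611.25547.

\bibitem{HMP} R. Herry, D. Malicet and G. Poly, \emph{Limit distributions for polynomials with independent and identically distributed entries}, arXiv preprint, 2024.

\bibitem{Ja} I. Jana, \emph{CLT for non-Hermitian random band matrices with variance profiles}, J. Stat. Phys. \textbf{187} (2022).

\bibitem{Jan} S. Janson, \emph{Gaussian Hilbert spaces}, Cambridge University Press, 1997.

\bibitem{Ka} O. Kallenberg, \emph{Probabilistic symmetries and invariance principles}, Springer, 2005.

\bibitem{LX} Y. Li and Y. Xu, \emph{On fluctuations of global and mesoscopic linear statistics of generalized Wigner matrices}, Bernoulli \textbf{27} (2021).

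\bibitem{May} R. May, \emph{Will a large complex system be stable?}, Nature \textbf{238} (1972).

\bibitem{MOO} E. Mossel, R. O'Donnell and K. Oleszkiewicz, \emph{Noise stability of functions with low influences: invariance and optimality}, Ann. of Math. \textbf{171} (2010).

\bibitem{NP} I. Nourdin and G. Peccati, \emph{Universal Gaussian fluctuations of non-Hermitian matrix ensembles: from weak convergence to almost sure CLTs}, ALEA \textbf{7} (2010).

\bibitem{NPo} I. Nourdin and G. Poly, \emph{Convergence in total variation on Wiener chaos}, Stochastic Process. Appl. \textbf{123} (2013).

\bibitem{NuP} D. Nualart and G. Peccati, \emph{Central limit theorems for sequences of multiple stochastic integrals}, Ann. Probab. \textbf{33} (2005).

\bibitem{PT} G. Peccati and C. Tudor, \emph{Gaussian limits for vector-valued multiple stochastic integrals}, S\'eminaire de Probabilit\'es XXXVIII, Springer, 2005.

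\bibitem{RA} K. Rajan and L. Abbott, \emph{Eigenvalue spectra of random matrices for neural networks}, Phys. Rev. Lett. \textbf{97} (2006).

\bibitem{RS} B. Rider and J. Silverstein, \emph{Gaussian fluctuations for non-Hermitian random matrix ensembles}, Ann. Probab. \textbf{34} (2006).

\bibitem{Tao} T. Tao, \emph{Outliers in the spectrum of iid matrices with bounded rank perturbations}, Probab. Theory Related Fields \textbf{155} (2013).

\end{thebibliography}

\end{document}
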